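\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ent}{\operatorname{Ent}}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{coroll}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}

\begin{document}

\title[Sequential MCMC with finitely many modes]{Stability of sequential
MCMC flows with finitely many modes: exponentially small growth rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nonlinear flow of probability measures that describes
sequential Markov chain Monte Carlo in the limit of many particles.
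Under local Poincar\'e inequalities, Eberle and Marinelli bounded the
growth rate of its $\chi^2$ error by the growth rate of the mode
weights plus a term of order $1/\kappa$, where $\kappa$ is the relative
intensity of the MCMC moves. We show that for $k$ modes this term can be
replaced by $\exp(-c\kappa^{1/(k-1)})$, and that the exponent $1/(k-1)$
is optimal. For a fixed partition, or a smoothly varying mixture, it can
be replaced by $\exp(-c\,2^{-k}\kappa)$. Nothing is assumed about the
transitions between the modes or about the smallest weight. As a
consequence, the number of MCMC steps that guarantees stability is
almost linear, instead of quadratic, in the length of the path of
measures. We also find the sharp dependence on the initial error.
\end{abstract}

\subjclass[2020]{65C05, 60J27, 47D08, 47H20}
\keywords{Sequential Monte Carlo, multimodal distributions, Dirichlet
forms, local Poincar\'e inequalities, Feynman--Kac propagators, convex
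order.}

\maketitle

Sequential MCMC methods \cite{DMDJ} follow a path $(\mu_t)$ of
probability measures with a population of particles. Resampling accounts
for the change of the measure, and moves of a $\mu_t$-reversible Markov
chain, made with intensity $M_t$, restore diversity. The methods are
meant for multimodal problems, in which the chain mixes well only inside
each mode. As the population grows, its empirical distribution
approaches a deterministic nonlinear flow, and a basic question is how
much this flow amplifies an error.

Eberle and Marinelli \cite[Theorem 8]{EM06} answered this question under
local conditions alone. They proved that the $\chi^2$ error
$\varepsilon_t$ satisfies
\begin{equation}\label{eq:EM}
\frac{d}{dt}\log\varepsilon_t\ \le\
\frac{B_t}{M_t-A_t/2}\,(1+\varepsilon_t)
+(1+\sqrt{\varepsilon_t})^2\,\gamma_t ,
\end{equation}
where $A_t$ and $B_t$ are constants in weighted local Poincar\'e
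inequalities and $\gamma_t$ is the largest growth rate of the weight of
a mode. A term $\gamma_t$ cannot be avoided. The cost of the method is
determined by the first term. To keep its integral bounded along a path
of length $L$, one has to run the chain for order $L^2$ local relaxation
times.\smallskip

Later work has mostly concerned the particle system. The multimodal
bounds in \cite{EM10}, \cite{EM13}, \cite{Sch} and \cite{MS} are for
dynamics that do not move between the modes. Paulin, Jasra and Thiery
\cite{PJT} allow such moves and work with a metastable approximation of
the transition kernels. Lee and Santana-Gijzen \cite{LSG} allow
arbitrary moves and overlapping components. Their bounds involve the
inverse of the smallest weight, which is often exponentially large in
the dimension, and they ask for bounds in terms of the change of the
weights. Han, Iyer and Slep\v{c}ev \cite{HIS} treat Langevin dynamics in
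a fixed potential at low temperature. For annealing without resampling,
He et al.\ \cite{He} give a componentwise bound with a leakage term and
an action term, the latter being analogous to $\int B_t/M_t\,dt$. For
arbitrary moves between the modes and arbitrarily small weights, we know
of no improvement on the order $1/M_t$ in (\ref{eq:EM}).\smallskip

We show that this order is far from the truth when the number $k$ of
modes is bounded. Suppose that $M_t$ exceeds its natural threshold by a
factor $\kappa$. Then, at the price of an absolute constant in front of
the error, the first term in (\ref{eq:EM}) can be multiplied by
$4\kappa^2\exp(-c\kappa^{1/(k-1)})$. The cost $L^2$ becomes
$L(\log L)^{k-1}$. As in \cite{EM06}, the decomposition may change
arbitrarily in time, and in this generality the exponent $1/(k-1)$ is
optimal for every $k$. For a fixed partition the cost is $L\log L$.
Compared with \cite[Theorem 8]{EM06}, we use the two-sided form of the
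weighted inequality and the ordinary local Poincar\'e inequality. Both
hold in the examples of \cite{EM06}. Under exactly the assumptions of
\cite{EM06} we also prove, by a short argument, a sharper form of
(\ref{eq:EM}).\smallskip

The energy method behind (\ref{eq:EM}) does not see the number of modes.
We follow instead the convex functions $r\mapsto\int(f-r)^+d\mu$, which
are Legendre dual to the curves of Lov\'asz and Simonovits \cite{LS}.
Local mixing forces a polygon with few corners to fit between two such
functions at nearby times, and a sequence of such polygons can rise only
very slowly. This last fact is a geometric analogue of the coin theorem
for branching programs of bounded width, due to Brody and Verbin
\cite{BV} and Steinberger \cite{St}. That theorem suggested the
exponent, and our lower bound is modelled on the recursive programs that
show it to be tight. No result on branching programs is used in the
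proofs.

\section{Setup}

\subsection{Evolving measures and reversible generators}

Let $S$ be a finite set. Let $(\mu_t)_{0\le t\le\beta}$ be strictly
positive probability measures on $S$ that are continuous and piecewise
$C^1$ in $t$. We write $\mu(f)=\int f\,d\mu$ and
$$H_t:=-\partial_t\log\mu_t .$$
For an exponential family $\mu_t\propto e^{-tH}\mu_0$ this is
$H-\mu_t(H)$. Let $\LL_t$ be $Q$-matrices in detailed balance with
$\mu_t$, with Dirichlet forms
$$\EE_t(f,g):=\frac12\sum_{x,y}\mu_t(x)\LL_t(x,y)
(f(y)-f(x))(g(y)-g(x)),\qquad \EE_t(f):=\EE_t(f,f),$$
and let $M_t>0$ be the intensity of the MCMC moves. We assume that
$\LL_t$, $\log M_t$, and the quantities $\gamma_t$, $\log A_t$,
$\log B_t$, $\log C_t$ introduced below are continuous in $t$ except for
finitely many jumps. Differential relations are understood away from the
exceptional times.

\subsection{The nonlinear flow}

The flow of \cite{EM06} is given by
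\begin{equation}\label{eq:flow}
\partial_t\nu_t=M_t\,\nu_t\LL_t-H_t\nu_t+\nu_t(H_t)\,\nu_t .
\end{equation}
One solution is $\mu_t$. For a solution started from another probability
measure we set
$$\varepsilon_t:=\mu_t\big((\nu_t/\mu_t-1)^2\big).$$
The Feynman--Kac propagator $q_{s,t}$, $s\le t$, is defined by
$$-\partial_s q_{s,t}f=(M_s\LL_s-H_s)\,q_{s,t}f,\qquad q_{t,t}f=f .$$
It preserves positivity, and $q_{r,s}q_{s,t}=q_{r,t}$. We denote by
$\|q_{s,t}\|$ its norm as an operator from $L^2(\mu_t)$ to $L^2(\mu_s)$.

Consider the linear equation
\begin{equation}\label{eq:lin}
\partial_tu_t=M_t\LL_tu_t .
\end{equation}
By detailed balance, $\mu_r(u_r\,q_{r,t}f)$ does not depend on $r$.
Hence $u_s\mapsto u_t$ is the adjoint of $q_{s,t}$, and
$\mu_s(q_{s,t}f)=\mu_t(f)$. Detailed balance also shows that
$\nu_t=u_t\mu_t/\mu_t(u_t)$ if $u_s=\nu_s/\mu_s$. Therefore
$$\frac{\varepsilon_t}{1+\varepsilon_t}
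=1-\frac{\mu_t(u_t)^2}{\mu_t(u_t^2)}
=\min_{c\in\R}\mu_t\big((cu_t-1)^2\big).$$
Since $cu_t-1$ again solves (\ref{eq:lin}), we obtain
\begin{equation}\label{eq:angle}
\frac{\varepsilon_t}{1+\varepsilon_t}\ \le\
\|q_{s,t}\|^2\,\frac{\varepsilon_s}{1+\varepsilon_s}.
\end{equation}

\subsection{Decompositions and local inequalities}

A \emph{decomposition} at time $t$ consists of a finite set $I_t$ and,
for $i\in I_t$, weights $w^i_t>0$, probability measures $\mu^i_t$,
numbers $h^i_t$ and functions $\tilde H^i_t$ such that
$$\mu_t=\sum_iw_t^i\mu_t^i,\qquad
H_t\mu_t=\sum_iw_t^i\,(h_t^i+\tilde H_t^i)\,\mu_t^i,\qquad
\mu_t^i(\tilde H_t^i)=0 .$$
A partition $S=\bigcup_iS^i_t$ gives a decomposition with
$w^i_t=\mu_t(S^i_t)$, $\mu^i_t=\mu_t(\,\cdot\,|S^i_t)$,
$h^i_t=\mu^i_t(H_t)$ and $\tilde H^i_t=H_t-h^i_t$. This is the setting
of \cite{EM06}, and the partitions at different times need not be
related.

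We call a family of decompositions \emph{coherent} if $I_t=I$ is fixed,
the weights are continuous and piecewise $C^1$, and
$h^i_t=-\partial_t\log w^i_t$. A partition that does not depend on $t$
is coherent. So is a smoothly varying mixture, with
$\tilde H^i_t=-\partial_t\log\mu^i_t$.

The local inequalities are the following, for all $f:S\to\R$:
\begin{align}
\sum_iw^i_t\,\mu^i_t\big(|\tilde H^i_t|\,(f-\mu^i_t(f))^2\big)
&\le A_t\,\EE_t(f),\tag{A}\label{A}\\
\sum_iw^i_t\,\mu^i_t(\tilde H^i_tf)^2&\le B_t\,\EE_t(f),\tag{B}\label{B}\\
\sum_iw^i_t\,\var_{\mu^i_t}(f)&\le C_t\,\EE_t(f).\tag{C}\label{C}
\end{align}
For a partition, (\ref{C}) holds if each restricted chain has spectral
gap at least $1/C_t$. It implies (\ref{A}) and (\ref{B}) with
$A_t=C_t\max_i\|\tilde H^i_t\|_{L^\infty(\mu^i_t)}$ and
$B_t=C_t\max_i\mu^i_t((\tilde H^i_t)^2)$, cf.\ \cite[Remark 7]{EM06}.
Finally, let
$$\gamma_t:=\max_i(-h^i_t)\ge0,\qquad
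G_{s,t}:=\exp\int_s^t\gamma_r\,dr,\qquad
\Lambda_{s,t}:=\int_s^t\frac{B_r}{M_r}\,dr .$$

\section{Main results}

\subsection{Dependence on the initial error}

We begin with the assumptions of \cite[Theorem 8]{EM06}.

\begin{thm}\label{thm:energy}
Suppose that \eqref{A} holds with $-\tilde H^i_t$ in place of
$|\tilde H^i_t|$, that \eqref{B} holds, and that $M_t>A_t/2$. Then
$$\|q_{s,t}\|^2\le G_{s,t}\,\exp\int_s^t\frac{B_r}{2M_r-A_r}\,dr .$$
Consequently, whenever $\varepsilon_t>0$,
\begin{equation}\label{eq:energy}
\frac{d}{dt}\log\varepsilon_t\le
\Big(\frac{B_t}{2M_t-A_t}+\gamma_t\Big)(1+\varepsilon_t).
\end{equation}
\end{thm}

\begin{rmk}
The proof is the energy computation of \cite{EM06}, \cite{EM10}, applied
to (\ref{eq:lin}) and combined with (\ref{eq:angle}). Both terms in
(\ref{eq:energy}) are smaller than those in (\ref{eq:EM}), and the
second one is exact. To see this, let $S=\{1,2\}$ be split into
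singletons, let $\LL_t=0$ and $\nu_t=\delta_1$, and let $\mu_t(2)$
increase. Then $\varepsilon_t/(1+\varepsilon_t)=\mu_t(2)$ and
$G_{s,t}=\mu_t(2)/\mu_s(2)$.
\end{rmk}

\subsection{Error control for finitely many components}

The next theorem is our main result.

\begin{thm}\label{thm:main}
Let $k\ge2$ and $\kappa\ge1$. Suppose that for all $t$ we have
$|I_t|\le k$, that \eqref{A}, \eqref{B} and \eqref{C} hold, and that
\begin{equation}\label{eq:kappa}
M_t\ \ge\ \kappa\,\big(A_t+\sqrt{B_tC_t}\,\big).
\end{equation}
Let $\ell:=10^{-9}\kappa^{1/(k-1)}$. Then for $0\le s\le t\le\beta$,
\begin{equation}\label{eq:main}
\|q_{s,t}\|^2\ \le\ 49\,G_{s,t}\,
\exp\big(4\kappa^2e^{-\ell}\,\Lambda_{s,t}\big),
\end{equation}
and hence every solution of \eqref{eq:flow} satisfies
$$\frac{\varepsilon_t}{1+\varepsilon_t}\ \le\ 49\,G_{s,t}\,
\exp\big(4\kappa^2e^{-\ell}\,\Lambda_{s,t}\big)\,
\frac{\varepsilon_s}{1+\varepsilon_s}.$$
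If the decompositions are coherent, the same bounds also hold with
$\ell:=10^{-9}\,2^{-k}\kappa$.
\end{thm}

To express this in terms of the number of MCMC moves, we define the
length of the path by
$$L:=\int_0^\beta\sqrt{B_t/C_t}\;dt .$$
If $B_t$ is obtained from (\ref{C}) as above, the integrand is the
largest standard deviation of $\tilde H^i_t$ on a component.

\begin{coroll}\label{cor:cost}
For each $k\ge2$ there is a constant $K_k$ with the following property.
Suppose that the assumptions of Theorem \ref{thm:main} hold with
$\kappa=K_k\log^{k-1}(2+L)$, or, in the coherent case, with
$\kappa=K_k\log(2+L)$. Then for all $0\le s\le t\le\beta$,
$$\|q_{s,t}\|^2\le50\,G_{s,t}\qquad\text{and}\qquad
\frac{\varepsilon_t}{1+\varepsilon_t}\le
50\,G_{s,t}\,\frac{\varepsilon_s}{1+\varepsilon_s}.$$
\end{coroll}

\begin{rmk}\label{rmk:cost}
(i) Suppose that $C_t=C$ and $A_t\le2\sqrt{B_tC}$. Then the corollary
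applies with a total intensity $\int M_t\,dt=3\kappa CL$, which is of
order $CL\log^{k-1}L$ or $CL\log L$. On the other hand,
$\Lambda_{0,\beta}\int M_t\,dt\ge CL^2$ by the Cauchy--Schwarz
inequality. Thus (\ref{eq:EM}) and (\ref{eq:energy}) require a total
intensity of order $CL^2$ for any choice of $M_t$.

(ii) The situation in (i) arises from local logarithmic Sobolev
inequalities. Suppose that $\ent_{\mu^i_t}(f^2)\le C\,\EE^i_t(f)$ for
Dirichlet forms with $\sum_iw^i_t\EE^i_t\le\EE_t$, and that
$\mu^i_t(\exp(|\tilde H^i_t|/v_t))\le2$. Then
$\var_{\mu^i_t}\le\frac C2\EE^i_t$ and
$\mu^i_t((\tilde H^i_t)^2)\le2v_t^2$, and the entropy inequality gives
$\mu^i_t(|\tilde H^i_t|g^2)\le
v_t\big(\ent_{\mu^i_t}(g^2)+\mu^i_t(g^2)\big)$. So one can take
$C_t=C$, $B_t=Cv_t^2$ and $A_t=2Cv_t$.

(iii) We have not optimized the numerical constants. For moderate values
of $\kappa$, Theorem \ref{thm:energy} gives the better bound.
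\end{rmk}

\subsection{Optimality of the exponent}

\begin{thm}\label{thm:lower}
Let $k\ge2$, $\kappa\ge1$ and $n\in\mathbb N$. There exist $S$, $\beta$,
$\mu_t$, $\LL_t$, $M_t$ and time-dependent partitions that satisfy the
assumptions of Theorem \ref{thm:main}, such that
$$G_{0,\beta}=1,\qquad
\Lambda_{0,\beta}\le L\le n\exp\big(2\cdot10^4\,k\,\kappa^{1/(k-1)}\big),$$
and such that $\varepsilon_\beta\ge e^n\varepsilon_0$ for some initial
distributions with arbitrarily small $\varepsilon_0>0$.
\end{thm}

\begin{rmk}
(i) For fixed $k$ and $\kappa\to\infty$, Theorems \ref{thm:main} and
\ref{thm:lower} show that the worst exponential growth rate of
$\|q_{s,t}\|^2/G_{s,t}$, per unit of $\Lambda_{s,t}$, is
$$\exp\big(-\Theta(\kappa^{1/(k-1)})\big).$$
They also show that the power $k-1$ of the logarithm in Corollary
\ref{cor:cost} cannot be lowered.

(ii) For $k$ of order $\log\kappa$, the rate in Theorem \ref{thm:lower}
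is at least a negative power of $\kappa$. Hence no superpolynomial gain
is possible without a bound on the number of components.

(iii) In the construction, the measure changes on at most one component
at a time. Merging all other components gives a partition into two sets
for which (\ref{A}) and (\ref{B}) still hold. So (\ref{C}) cannot be
omitted from Theorem \ref{thm:main}.
\end{rmk}

\subsection{Example: $k$ high-dimensional valleys}

Fix $k$, $\beta$ and $0<\alpha_1<\dots<\alpha_k$. On
$S=\{1,\dots,k\}\times\{0,1\}^d$ let
$$\mu_t(i,x)\propto\exp(t\alpha_i|x|),\qquad |x|=x_1+\dots+x_d .$$
Let $\LL_t$ be any reversible generator whose rates inside each cube are
at least those of the Gibbs sampler that updates one random coordinate
per unit of time. The transitions between the cubes are arbitrary.

The partition into the cubes is coherent. The last weight is the largest
and grows fastest, so $G_{s,t}=w^k_t/w^k_s\le k$. The conditional
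measures are products. Hence Remark \ref{rmk:cost}(ii) applies with
$C=O(d)$, by tensorization \cite{DSC}, and with $v_t=O(\sqrt d)$, by
Hoeffding's inequality. By Corollary \ref{cor:cost}, an intensity
$$M_t=O(d^{3/2}\log d)$$
ensures that $\varepsilon_t\le100k\,\varepsilon_s$ whenever $s\le t$ and
$\varepsilon_s\le1/(100k)$.

For comparison, suppose that the total jump rates are bounded and that
each jump changes $|x|$ by at most one. Testing (\ref{B}) with $f=|x|$
shows that $B_t$ is at least of order $d^2$, so (\ref{eq:EM}) requires
an intensity of order $d^2$. Bounds in terms of the smallest weight are
exponentially large in $d$.

\subsection{Scope}

Our results concern the limiting flow and the propagators $q_{s,t}$.
Norms of these propagators also control the variance of the particle
system \cite{EM13}, but we prove no bound for finitely many particles.
The examples in Theorem \ref{thm:lower} use moving partitions and paths
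that are not exponential families. We do not claim that the bound for
coherent decompositions is optimal.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:energy}}

Let $u$ solve (\ref{eq:lin}), and drop the index $t$. With
$\tilde u^i=u-\mu^i(u)$ we have
\begin{align*}
\frac{d}{dt}\mu(u^2)&=-2M\EE(u)-\sum_iw^i\Big(h^i\mu^i(u^2)
+\mu^i\big(\tilde H^i(\tilde u^i)^2\big)
+2\mu^i(u)\,\mu^i(\tilde H^iu)\Big)\\
&\le-(2M-A)\,\EE(u)+\gamma\,\mu(u^2)+2\sqrt{B\,\EE(u)\,\mu(u^2)}\\
&\le\Big(\gamma+\frac{B}{2M-A}\Big)\mu(u^2).
\end{align*}
This bounds the norm of the adjoint of $q_{s,t}$. Inserting the bound
into (\ref{eq:angle}) and letting $s\uparrow t$ gives
(\ref{eq:energy}).\hfill$\square$

\subsection{A lemma on convex polygons}

For $r\ge0$ let
$$\D_rP(x):=\tfrac12\big(P(x-r)+P(x+r)\big).$$
We write $\E$ and $\PP$ for expectation and probability with respect to
auxiliary random variables. If $P$ is convex and $\xi$ is centered with
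$|\xi|\le r$, then $P(x)\le\E P(x+\xi)\le\D_rP(x)$. In particular,
$\D_rP$ increases with $r$, and $\D_r\D_{r'}P\le\D_{r+r'}P$. A
\emph{polygon} is a maximum of finitely many affine functions on $\R$.
Its \emph{corners} are the points where it is not differentiable.

\begin{lemma}\label{lem:polygon}
Let $s>0$, $\ell\ge1$, $x\in\R$, let $j\ge0$ be an integer, and let
$R=(43\ell)^js$. Let $P_0,\dots,P_n$ be $1$-Lipschitz polygons, each
with at most $j$ corners in $(x-R,x+R)$. If $P_i\le\D_sP_{i-1}$ on
$[x-R,x+R]$ for $1\le i\le n$, then
$$P_n(x)\le\D_RP_0(x)+nRe^{-\ell}.$$
\end{lemma}

\begin{proof}
We may assume $x=0$ and $n\ge1$. We use induction on $j$. If $j=0$, then
$\D_sP_i(0)=P_i(0)$, and so $P_n(0)\le P_0(0)$.

Let $j\ge1$. Put $r=(43\ell)^{j-1}s$, $\delta=re^{-\ell}$ and
$R'=R-3r\ge40\ell r$. Call an index $i$ \emph{tight} if all corners of
$P_i$ in $(-R,R)$ lie in one closed interval of length $2r$. If $i$ is
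not tight, then $P_i$ has at most $j-1$ corners in every subinterval of
$(-R,R)$ of length $2r$. Suppose that $i\le i'$ and that no index
strictly between them is tight. We apply the induction hypothesis to
$P_{i+1},\dots,P_{i'-1}$, if there are such terms, and the assumption to
the first and the last step. Since $s\le r$, this gives
\begin{equation}\label{eq:stretch}
P_{i'}\le\D_{3r}P_i+(i'-i)\delta\qquad\text{on }[-R',R'].
\end{equation}
If there is no tight index, the lemma follows.

For a tight index $i$, extend the restriction of $P_i$ to $[-R,R]$ by
continuing its two outermost affine pieces. Let $T_i$ be the maximum of
these two pieces. The extension is convex and agrees with $T_i$ outside
an open interval of length $2r$. Hence
\begin{equation}\label{eq:triangle}
T_i\le P_i\le\D_{2r}T_i\qquad\text{on }[-R,R].
\end{equation}

Let $X$ have density $(40r)^{-1}e^{-|y|/(20r)}$. If $J$ is a half-line
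or $\R$, let $b_J=\E[X\,|\,X\in J]$. The conditional density on $J$ is
at most $1/(20r)$. Splitting the conditional law at its median therefore
gives two halves whose means are symmetric about $b_J$ and at least
$10r$ apart. By Jensen's inequality,
\begin{equation}\label{eq:half}
\D_{5r}g(b_J)\le\E[g(X)\,|\,X\in J]\qquad\text{for convex }g.
\end{equation}
Next, for each tight $i$ there is a partition of $\R$ into one or two
such sets $J$, with $|b_J|\le R'$, for which
\begin{equation}\label{eq:bary}
\E T_i(X)\le\sum_J\PP(X\in J)\,T_i(b_J)+20\delta .
\end{equation}
Indeed, if $T_i$ has a corner $y$ with $|y|\le20\ell r$, we cut at $y$.
Then $T_i$ is affine on both parts, and $|b_J|\le|y|+20r$. Otherwise we
take $J=\R$ and use
$\E T_i(X)-T_i(0)\le2\,\E(X-20\ell r)^+=20\delta$.

Let $i<i'$ be consecutive tight indices. By (\ref{eq:stretch}) and
(\ref{eq:triangle}), $T_{i'}\le\D_{5r}T_i+(i'-i)\delta$ on $[-R',R']$.
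Using (\ref{eq:bary}) for $i'$ and then (\ref{eq:half}), we obtain
$$\E T_{i'}(X)\le\E T_i(X)+21(i'-i)\delta .$$
For the last tight index $i$, (\ref{eq:stretch})--(\ref{eq:half}) give
$P_n(0)\le\E T_i(X)+(n-i)\delta$. For the first tight index $i$,
(\ref{eq:bary}), (\ref{eq:triangle}) and (\ref{eq:stretch}) give
$$\E T_i(X)\le\D_{R'}P_i(0)+20\delta\le\D_RP_0(0)+(i+20)\delta .$$
The errors add up to at most $(21n+20)\delta\le nRe^{-\ell}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Steps 1 to 3 are common to both choices of $\ell$. Step 4 completes the
coherent case, and Steps 5 to 7 complete the general case.

\medskip\noindent\emph{Step 1: Reduction to a weak type estimate.}
In both cases $\kappa\ge\max(1,10^9\ell)$. If $\ell<10$, this implies
$4\kappa^2e^{-\ell}\ge1$, and (\ref{eq:main}) follows from Theorem
\ref{thm:energy}. So let $\ell\ge10$, and hence $\kappa\ge10^{10}$. It
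suffices to show that
\begin{equation}\label{eq:core}
\|q_{s,t}\|^2\le49\,G_{s,t}\qquad\text{if }\
\Lambda:=\Lambda_{s,t}\le e^\ell/\kappa^2 .
\end{equation}
Indeed, a general interval can be cut into at most
$1+\kappa^2e^{-\ell}\Lambda_{s,t}$ such pieces, and $\log49<4$.

We use $\Lambda_{s,\cdot}$ as a new time variable and absorb the
intensity into the generator. This multiplies $H$, $h^i$ and
$\tilde H^i$ by $M/B$, and replaces $M\LL$ by $(M^2/B)\LL$. It preserves
$q$, $G$ and coherence. The new constants in the local inequalities are
$A/M$, $1$ and $BC/M^2$. By (\ref{eq:kappa}) we may thus assume that the
time interval is $[0,\Lambda]$ and that
$$M_t=B_t=1,\qquad A_t=\kappa^{-1},\qquad C_t=\kappa^{-2}.$$

For a function $f_0$ and $0\le\tau\le\Lambda$, put
$$m_\tau:=G_{\Lambda-\tau,\Lambda}\,\mu_{\Lambda-\tau},\qquad
f_\tau:=\frac{q_{\Lambda-\tau,\Lambda}f_0}{G_{\Lambda-\tau,\Lambda}},
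\qquad\Psi_\tau(r):=m_\tau\big((f_\tau-r)^+\big).$$
From now on all coefficients are evaluated at time $\Lambda-\tau$, and
$w^i$ and $\EE$ are multiplied by $G_{\Lambda-\tau,\Lambda}$. Then
$m=\sum_iw^i\mu^i$, and (\ref{A})--(\ref{C}) keep their form. Moreover,
\begin{equation}\label{eq:mf}
\partial_\tau m=(H+\gamma)m,\qquad
\partial_\tau f=\LL f-(H+\gamma)f,
\end{equation}
and we have $m_\tau(S)\ge m_0(S)=1$ and $m_\tau(f_\tau)=m_0(f_0)$. We
shall prove that for every $f_0>0$,
\begin{equation}\label{eq:weak}
N:=\max_{0\le\tau\le\Lambda,\ r>0}r^2\Psi_\tau(r)\le16\,m_0(f_0^3).
\end{equation}

This implies (\ref{eq:core}) by the truncation argument of
Marcinkiewicz. Writing $f_0=(f_0\wedge r)+(f_0-r)^+$ and applying
(\ref{eq:weak}) to the first summand, we get
$$\Psi_\Lambda(r)\le16r^{-2}m_0\big((f_0\wedge r)^3\big)
+m_0\big((f_0-r)^+\big).$$
Integration over $r>0$ gives
$\frac12m_\Lambda(f_\Lambda^2)\le(24+\frac12)\,m_0(f_0^2)$. This is
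(\ref{eq:core}) for positive functions. The general case follows by
continuity and from $|qf|\le q|f|$.

\medskip\noindent\emph{Step 2: Smoothing.}
Let $\lambda=\kappa/3$. Let $Y$ have density
$\frac\lambda2e^{-\lambda|y|}$, and let $W$ be an independent standard
Brownian motion. For $\theta\ge0$ and $r>0$ define
$$Z_\theta:=\frac{\exp(Y+\sqrt2\,W_\theta-\theta)}{\E e^Y},\qquad
F(\tau,\theta,r):=\E\,m_\tau\big((Z_\theta f_\tau-r)^+\big).$$
For $|z|<\lambda$ we have
\begin{equation}\label{eq:moments}
\E Z_\theta^z=\frac{\lambda^2}{\lambda^2-z^2}\,(1-\lambda^{-2})^z\,
e^{\theta(z^2-z)} .
\end{equation}
Since $\E Z_\theta=1$, Jensen's inequality gives
$F(\tau,\theta,r)\ge\Psi_\tau(r)$. We also note that for $g>0$ and
absolutely continuous $\chi$, the Cauchy--Schwarz inequality on each
edge gives
\begin{equation}\label{eq:CS}
\EE(\chi(g))\le\int_0^\infty\chi'(r)^2\,\EE(g,1_{\{g>r\}})\,dr .
\end{equation}
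The integrand is nonnegative. If $\chi'^2=\phi''$, the right hand side
equals $\EE(g,\phi'(g))$.

\begin{lemma}\label{lem:smooth}
We have $\partial_\theta F=r^2\partial_r^2F$ and
$$\partial_\tau F\le\partial_\theta F-\tfrac12\,\E\,
\EE\big(Z_\theta f_\tau,1_{\{Z_\theta f_\tau>r\}}\big).$$
\end{lemma}

\begin{proof}
Let $\phi(x)=\E(xZ_\theta-r)^+$, so that $F=m(\phi(f))$. Let $p$ be the
density of $\log Z_\theta$. Direct differentiation and It\^o's formula
give
\begin{equation}\label{eq:phi}
x^2\phi''(x)=r\,p(\log(r/x))=r^2\partial_r^2\phi(x)
=\partial_\theta\phi(x).
\end{equation}
This proves the first assertion. The expectation in the second assertion
equals $\EE(f,\phi'(f))$.

Let $\psi(x)=x\phi'(x)-\phi(x)\ge0$. Since $h^i+\gamma\ge0$,
(\ref{eq:mf}) yields
\begin{align*}
\partial_\tau F&=-\EE(f,\phi'(f))-m\big((H+\gamma)\psi(f)\big)\\
&\le-\EE(f,\phi'(f))-\sum_iw^i\mu^i\big(\tilde H^i\psi(f)\big).
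\end{align*}
Let $\chi$ be a primitive of $\sqrt{\phi''}$, and let
$\zeta(x)=x\sqrt{\phi''(x)}$. Then $\psi'=\zeta\chi'$. The density $p$
is a mixture of translates of the density of $Y$, so $\log p$ is
$\lambda$-Lipschitz. By (\ref{eq:phi}) it follows that
$|\zeta'|\le\frac\kappa6\chi'$.

Choose $c_i$ with $\chi(c_i)=\mu^i(\chi(f))$, and put
$y_i=\chi(f)-\chi(c_i)$. Taylor's formula in the variable $\chi$ gives
$$|\psi(f)-\psi(c_i)-\zeta(c_i)y_i|\le\frac\kappa{12}\,y_i^2,\qquad
\zeta(c_i)\le\zeta(f)+\frac\kappa6\,|y_i| .$$
Let $D=\EE(\chi(f))$. By the second inequality and (\ref{C}),
$$\Big(\sum_iw^i\zeta(c_i)^2\Big)^{1/2}\le
m(\zeta(f)^2)^{1/2}+\tfrac16\sqrt D .$$
By the first inequality, (\ref{A}) and (\ref{B}),
$$\Big|\sum_iw^i\mu^i\big(\tilde H^i\psi(f)\big)\Big|
\le\Big(m(\zeta(f)^2)^{1/2}+\tfrac16\sqrt D\Big)\sqrt D+\frac D{12}
\le m(\zeta(f)^2)+\frac D2 .$$
Finally, $m(\zeta(f)^2)=\partial_\theta F$ by (\ref{eq:phi}), and
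$D\le\EE(f,\phi'(f))$ by (\ref{eq:CS}).
\end{proof}

\noindent\emph{Step 3: Normalization.}
Suppose that (\ref{eq:weak}) fails, and let the maximum be attained at
$(\tau_*,r_*)$. Then $r_*^2\,m_0(f_0)\ge N>16\,m_0(f_0)^3$, so
$r_*>4m_0(f_0)$. Also, $r^2\Psi_0(r)\le m_0(f_0^3)<N/16$ for all $r$.

We divide $f_\tau$ by $r_*$, and we multiply $m_\tau$, $w^i$ and $\EE$
by $r_*^3/N$. This preserves (\ref{A})--(\ref{C}), (\ref{eq:mf}) and
Lemma \ref{lem:smooth}. We now have, for all $\tau$ and $r$,
\begin{equation}\label{eq:normal}
\Psi_\tau(r)\le\frac1{r^2},\quad\ \Psi_{\tau_*}(1)=1,\quad\
\Psi_0(r)\le\frac1{16r^2},\quad\ m_\tau(f_\tau)<\frac{m_\tau(S)}4 .
\end{equation}
It remains to derive a contradiction from (\ref{eq:normal}).

We shall only use values $\theta\le10^{-3}$, for which
$\E Z_\theta^3\le1.05$ by (\ref{eq:moments}). Since
$m_\tau(f_\tau>r)\le2\Psi_\tau(r/2)/r\le8r^{-3}$, we have
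\begin{equation}\label{eq:tail}
m_\tau(zf_\tau>3/4)\le19z^3\quad(z>0),\qquad
\E\,m_\tau(Z_\theta f_\tau>3/4)<20 .
\end{equation}
Thus the convex nonincreasing functions $\Psi_\tau$ and
$F(\tau,\theta,\cdot)$ are $20$-Lipschitz on $[3/4,\infty)$. Moreover,
\begin{equation}\label{eq:Fbound}
F(\tau,\theta,r)=\E\big[Z_\theta\Psi_\tau(r/Z_\theta)\big]\le1.05\,r^{-2},
\qquad F(0,\theta,1)\le1.05/16 .
\end{equation}

\medskip\noindent\emph{Step 4: Coherent decompositions.}
In this step $\kappa=10^92^k\ell$. We write $F_\tau=F(\tau,0,\cdot)$ and
use primes for derivatives in $r$. For $J\subseteq I$ let
$w^J=\sum_{i\in J}w^i$. By coherence,
$\partial_\tau\log w^i=h^i+\gamma\ge0$, so each $w^J$ is nondecreasing
in $\tau$. Let $d=d(\tau,r)$ be the distance from $-F_\tau'(r)$ to the
set $\{w^J:J\subseteq I\}$.

We keep the notation of the proof of Lemma \ref{lem:smooth}, with $p$
evaluated at $\log(r/x)$. Let $\varphi(x)=\PP(xZ_0>r)$, so that
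$-F'=m(\varphi(f))$. For $\theta=0$ we have $p\le\lambda/2$ and
$\min(\varphi,1-\varphi)=p/\lambda$. Since $\varphi'=p/x$, it follows
from (\ref{eq:phi}) that
$$\varphi'^2\le\frac\kappa{6r}\,\phi'',\qquad
m\big(\varphi(f)(1-\varphi(f))\big)\le\frac{3r}\kappa F''.$$
Put $a_i=\mu^i(\varphi(f))\in[0,1]$. Rounding each $a_i$ to $0$ or $1$
shows that $d\le2\sum_iw^ia_i(1-a_i)$. Hence
$$\sum_iw^i\var_{\mu^i}(\varphi(f))
=\sum_iw^ia_i(1-a_i)-m\big(\varphi(f)(1-\varphi(f))\big)
\ge\frac d2-\frac{3r}\kappa F''.$$
By (\ref{eq:CS}) and (\ref{C}), $\EE(f,\phi'(f))$ is at least $6r\kappa$
times the left hand side. So Lemma \ref{lem:smooth} gives
\begin{equation}\label{eq:coh}
\partial_\tau F\le10r^2F''-\tfrac32r\kappa d\le13F''-\kappa d
\qquad\text{for }0.9\le r\le1.1 .
\end{equation}

Let $F^*_\tau(y)=\inf_{r>0}(F_\tau(r)+ry)$ for $y\ge0$. Since $F''>0$,
this concave function is $C^1$ on $(0,\infty)$. For $0<y<m(S)$, its
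derivative is the solution $r$ of $-F'(r)=y$, its second derivative is
$-1/F''(r)$, and $\partial_\tau F^*(y)=\partial_\tau F(r)$. It is
constant for $y\ge m(S)$. Its derivative tends to infinity as
$y\downarrow0$, and by (\ref{eq:tail}) it is at most $3/4$ at $y=20$.

Define $\Theta$ by $\Theta(0)=\Theta'(0)=0$ and
$\Theta''(y)=(|y|+e^{-\ell})^{-1}$. Then $|\Theta'|\le2\ell$ on
$[-20,20]$. Put
$$\Omega_\tau(y)=\frac{13}\kappa\sum_{J\subseteq I}
\Theta\big(y-(w^J\wedge20)\big),\qquad
V(\tau)=\max_{0\le y\le20}\big(F_\tau^*(y)-y+\Omega_\tau(y)\big),$$
and $\delta=26\cdot2^k\ell/\kappa<10^{-7}$. On $[0,20]$ we have
$|\Omega'|\le\delta$ and $0\le\Omega\le20\delta$. Consequently
$F_\tau(1)\le V(\tau)\le F_\tau(1)+20\delta$.

Any maximizer $y$ lies in $(0,20)$. The first order condition gives
$y=-F'(r)$ with $|r-1|\le\delta$. The second order condition gives
$$\frac1{F''(r)}\ge\Omega''(y)\ge\frac{13}{\kappa\,(d+e^{-\ell})},$$
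since truncating $w^J$ at $20$ does not increase its distance from $y$.
By (\ref{eq:coh}) we conclude that
$\partial_\tau F^*(y)\le\kappa e^{-\ell}$.

The function $V$ is Lipschitz, because $\partial_\tau F$ is bounded
uniformly in $r$. Almost everywhere, its derivative is the
$\tau$-derivative of the maximized expression at a maximizer. Thus
$$V'(\tau)\le\kappa e^{-\ell}
+\frac{26\ell}\kappa\sum_{J\subseteq I}\partial_\tau(w^J\wedge20).$$
Integrating, and using (\ref{eq:Fbound}) and
$\Lambda\le e^\ell/\kappa^2$, we reach the contradiction
$$1\le F_{\tau_*}(1)\le V(\tau_*)\le F_0(1)+40\delta+\kappa^{-1}<1 .$$

\medskip\noindent\emph{Step 5: Blocks.}
From now on $\kappa=(10^9\ell)^{k-1}$, and the decompositions are
arbitrary. Set
$$\Delta=\frac{200k\ell}{\kappa^2},\quad\sigma=200\kappa\Delta,\quad
R=4\sigma(43\ell)^{k-2},\quad\rho=10^{-3},\quad\epsilon=70e^{-\ell}.$$
Then $R=1.6\cdot10^5\,k\,43^{k-2}\,10^{-9(k-1)}$, so
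$\Delta\le4\sigma\le R\le\rho/2$. Also $\epsilon<0.004$.

Let $\theta\le\Delta$, $Z=Z_\theta$ and $\BB=\{|\log Z|>\sigma/8\}$.
Outside $\BB$ we have $|r/Z-r|\le\sigma$ for $0<r\le4$. By
(\ref{eq:moments}), $\E Z^z\le2e^{\kappa^2\Delta}$ for $|z|\le\kappa/6$.
Since $1_\BB\le e^{-\kappa\sigma/96}(Z^{\kappa/12}+Z^{-\kappa/12})$, we
get
\begin{equation}\label{eq:bad}
\E[1+Z^3;\BB]\le8e^{-\kappa^2\Delta}\le\frac{e^{-\ell}}{\kappa^2\Delta}.
\end{equation}

We claim that
\begin{equation}\label{eq:FPsi}
\Psi_\tau(r)\le F(\tau,\theta,r)\le\D_\sigma\Psi_\tau(r)+\epsilon
\qquad\text{for }|r-1|\le\rho .
\end{equation}
To prove the upper bound, let $l$ be the affine function that agrees
with $\Psi_\tau$ at $r\pm\sigma$. Then
$\E[Z\,l(r/Z)]=l(r)=\D_\sigma\Psi_\tau(r)$, and $l(y)\ge-20y$ for $y>0$.
The variable $Z\,(\Psi_\tau-l)(r/Z)$ is nonpositive outside $\BB$, and
it is always at most $21(1+Z^3)$. So (\ref{eq:FPsi}) follows from
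(\ref{eq:Fbound}) and (\ref{eq:bad}).

A \emph{block} is a time interval $[\tau',\tau'+\Delta]$ in
$[0,\Lambda]$. On a block we write
$F_\tau=F(\tau,\tau'+\Delta-\tau,\cdot)$ and $Z=Z_{\tau'+\Delta-\tau}$.
By Lemma \ref{lem:smooth},
\begin{equation}\label{eq:mono}
\frac{d}{d\tau}F_\tau(r)\le
-\tfrac12\,\E\,\EE\big(Zf_\tau,1_{\{Zf_\tau>r\}}\big)\le0 .
\end{equation}
Let $F^0\ge F^1$ be the functions $F_\tau$ at the beginning and at the
end of the block. We call an interval $[a,b]\subseteq[3/4,4]$
\emph{obstructed} if the chord of $F^1$ over $[a,b]$ is strictly larger
than $F^0+\epsilon$ at some point of $(a,b)$.

\medskip\noindent\emph{Step 6: There are few obstructed intervals.}

\begin{lemma}\label{lem:chord}
No block has $k$ obstructed intervals whose mutual distances are all at
least $2\sigma$.
\end{lemma}

\begin{proof}
Call a time $\tau$ \emph{free} for $[a,b]$ if
\begin{equation}\label{eq:free}
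m_\tau(g^2)\le2\kappa^{-2}\EE(g)\quad\text{for all $g$ vanishing
outside }\{a-\sigma<f_\tau<b+\sigma\}.
\end{equation}
The free times form a Borel set. For each $i$ choose a median of
$f_\tau$ under $\mu^i$. If none of these medians lies in
$(a-\sigma,b+\sigma)$, then each $g$ as in (\ref{eq:free}) vanishes on a
set of $\mu^i$-measure at least $1/2$. Hence
$\mu^i(g^2)\le2\var_{\mu^i}(g)$, and $\tau$ is free by (\ref{C}).

By the last inequality in (\ref{eq:normal}), at least one median is at
most $1/2$. So at most $k-1$ medians lie in $(1/2,\infty)$. Given $k$
intervals in $[3/4,4]$ with mutual distances at least $2\sigma$, every
time is therefore free for one of them. For one of these intervals, say
$[a,b]$, the free times in the block have measure at least $\Delta/k$.
We show that this interval is not obstructed.

Fix $x\in(a,b)$. Let $T$ be the tent function supported on $[a,b]$ that
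is defined by
\begin{equation}\label{eq:tent}
(y-x)^++T(y)=\frac{b-x}{b-a}\,(y-a)^++\frac{x-a}{b-a}\,(y-b)^+ .
\end{equation}
On $(a,b)$ let $\omega(y)=\sqrt{(y-a)(b-y)}$ and $d=\omega^2/(b-a)$.
Then $T\le\min(1,\omega)$, $\omega\le2$, $d\le\min(y-a,b-y)$ and
$-\omega''=\omega/(4d^2)$. For $\eta>0$ put
$$\Xi=\frac{\eta\omega T}{T+\eta\omega},\qquad
Q=\eta\,\partial_\eta\Xi=\frac{\eta\omega T^2}{(T+\eta\omega)^2},\qquad
\chi=\sqrt Q,$$
and extend these functions by zero outside $(a,b)$. They satisfy
\begin{equation}\label{eq:Xi}
0\le T-\Xi\le1/\eta,\qquad0\le\Xi\le2\eta,\qquad 0\le Q\le T\le1 .
\end{equation}

The function $uv/(u+v)$ is concave and increasing for $u,v>0$. Hence on
$(a,b)$, in the sense of measures,
$$-\Xi''\ge\frac{T^2}{(T+\eta\omega)^2}\,(-\eta\omega'')=\frac Q{4d^2}.$$
The logarithmic derivative of a positive concave function on $(a,b)$ is
at most $1/d$ in absolute value. Applying this to $\omega$, $T$ and
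$T+\eta\omega$, we find $|\chi'|\le5\chi/(2d)$. Therefore
$\chi'^2\le-25\,\Xi''$.

Let $\phi_\eta(y)=(y-x)^++T(y)-\Xi(y)$. This function is convex on
$(a,b)$ by (\ref{eq:tent}). Since $\Xi\le T$, its slope does not jump
downwards at $a$ or at $b$. Thus $K_\eta=\phi_\eta''$ is a probability
measure on $[a,b]$, and
$$\phi_\eta(y)=\int(y-r)^+K_\eta(dr),\qquad
K_\eta(dr)\ge\tfrac1{25}\,\chi'(r)^2\,dr .$$

Now let $\eta=\eta(\tau)$ start at $e^\ell$, satisfy
$\eta'=-\kappa^2\eta/100$ at free times, and satisfy $\eta'=0$ at other
times. At the end of the block, $\eta\le e^{-\ell}$. Consider the
absolutely continuous function
$$U(\tau)=\int F_\tau\,dK_{\eta(\tau)}
=\E\,m_\tau\big(\phi_{\eta(\tau)}(Zf_\tau)\big).$$
At almost every time that is not free, $U'\le0$ by (\ref{eq:mono}). At
almost every free time, (\ref{eq:mono}) and (\ref{eq:CS}) give
$$U'\le-\frac1{50}\,\E\,\EE\big(\chi(Zf)\big)
+\frac{\kappa^2}{100}\,\E\,m\big(Q(Zf)\big).$$
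Outside $\BB$, we may apply (\ref{eq:free}) to $g=\chi(Zf)$. Together
with (\ref{eq:Xi}), (\ref{eq:tail}) and (\ref{eq:bad}), this yields
$$U'\le\frac{\kappa^2}{100}\,\E\big[m(Q(Zf));\BB\big]
\le\frac{19\kappa^2}{100}\,\E[Z^3;\BB]\le\frac{e^{-\ell}}\Delta .$$

So $U$ increases by at most $e^{-\ell}$ over the block. By (\ref{eq:Xi})
and (\ref{eq:tail}), its initial value is at most
$F^0(x)+20e^{-\ell}$. By the same estimates and (\ref{eq:tent}), its
final value is at least
$$\frac{b-x}{b-a}\,F^1(a)+\frac{x-a}{b-a}\,F^1(b)-40e^{-\ell}.$$
Hence the chord of $F^1$ at $x$ is at most $F^0(x)+\epsilon$.
\end{proof}

\noindent\emph{Step 7: Polygons and conclusion.}
Let $\tau_0$ be the last time before $\tau_*$ at which
$\Psi_\tau(1)=3/4$. It exists by (\ref{eq:normal}), and
$\Psi_\tau(1)\ge3/4$ on $[\tau_0,\tau_*]$. We claim that for every block
in $[\tau_0,\tau_*]$ there is a $20$-Lipschitz polygon $P$ with at most
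$k-2$ corners such that
\begin{equation}\label{eq:sandwich}
P\le F^0+\epsilon\ \text{ on }(0,\infty),\qquad
F^1\le\D_{3\sigma}P\ \text{ on }[1-\rho,1+\rho-3\sigma].
\end{equation}

First, the interval $[1+2\rho,4]$ is obstructed. Indeed,
$F^1(1+2\rho)\ge3/4-40\rho=0.71$, so the chord of $F^1$ over this
interval is at least $0.47$ at the point $2$. On the other hand,
$F^0(2)\le0.27$ by (\ref{eq:Fbound}).

Put $a_1=1-\rho$. Given $a_j$, let $b_j$ be the largest
$b\in(a_j,1+\rho]$ for which $[a_j,b]$ is not obstructed. It exists
because short intervals are not obstructed and being obstructed is an
open condition. If $b_j+3\sigma\ge1+\rho$, we stop. Otherwise
$[a_j,b_j+\sigma]$ is obstructed, and we put $a_{j+1}=b_j+3\sigma$. The
obstructed intervals found in this way and $[1+2\rho,4]$ have mutual
distances at least $2\sigma$. By Lemma \ref{lem:chord}, we stop with at
most $k-1$ intervals $[a_j,b_j]$.

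Let $l_j$ be the affine function that agrees with $F^1$ at $a_j$ and
$b_j$, and let $P=\max_jl_j$. We have $l_j\le F^0+\epsilon$ on
$[a_j,b_j]$, and $l_j\le F^1\le F^0$ elsewhere. This gives the first
part of (\ref{eq:sandwich}). On $[a_j,b_j]$ we have $F^1\le l_j\le P$.
The function that equals $l_j$ to the left of $b_j$, $F^1$ on
$[b_j,a_{j+1}]$, and $l_{j+1}$ to the right of $a_{j+1}$ is convex.
Hence for $y\in[b_j,a_{j+1}]$,
$$F^1(y)\le\tfrac12\big(l_j(y-3\sigma)+l_{j+1}(y+3\sigma)\big)
\le\D_{3\sigma}P(y).$$
This proves (\ref{eq:sandwich}).

Let $\tau_j=\tau_0+j\Delta$, and let $n$ be the largest index with
$\tau_n\le\tau_*$. Then $n\le\Lambda/\Delta\le e^\ell/4000$. Let $P_j$
be the polygon of the block $[\tau_{j-1},\tau_j]$. By (\ref{eq:FPsi})
and (\ref{eq:sandwich}), on $[1-\rho,1+\rho-3\sigma]$ we have
$$P_j\le\D_\sigma\Psi_{\tau_{j-1}}+2\epsilon,\qquad
\Psi_{\tau_j}\le\D_{3\sigma}P_j .$$
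Hence $P_{j+1}\le\D_{4\sigma}P_j+2\epsilon$ on $[1-R,1+R]$. If $n\ge1$,
we apply Lemma \ref{lem:polygon} to the polygons $(P_j-2j\epsilon)/20$,
with $s=4\sigma$, $x=1$ and $k-2$ corners. Using the Lipschitz bounds,
we obtain
\begin{align*}
\Psi_{\tau_n}(1)\le P_n(1)+60\sigma
&\le P_1(1)+60\sigma+20R+3n\epsilon\\
&\le\tfrac34+80\sigma+20R+(3n+2)\epsilon .
\end{align*}
The resulting bound on $\Psi_{\tau_n}(1)$ also holds if $n=0$. On the
remaining interval $[\tau_n,\tau_*]$, Lemma \ref{lem:smooth} and
(\ref{eq:FPsi}) give
$$\Psi_{\tau_*}(1)\le F(\tau_*,0,1)\le F(\tau_n,\tau_*-\tau_n,1)
\le\Psi_{\tau_n}(1)+20\sigma+\epsilon .$$
Altogether,
$$1=\Psi_{\tau_*}(1)\le\tfrac34+45R+3n\epsilon+3\epsilon
\le0.75+0.023+0.053+0.012<1 .$$
This contradiction proves (\ref{eq:weak}), and hence (\ref{eq:main}).
The bound for $\varepsilon_t$ follows from
(\ref{eq:angle}).\hfill$\square$

\subsection{Proof of Corollary \ref{cor:cost}}

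By (\ref{eq:kappa}), $\Lambda_{0,\beta}\le L/\kappa$. So the exponent in
(\ref{eq:main}) is at most $4\kappa e^{-\ell}L$. In both cases $\kappa$
is a polynomial in $\ell$ that depends only on $k$, and
$\ell=K'\log(2+L)$, where $K'\to\infty$ as $K_k\to\infty$. For large
$K_k$ we thus have $e^{-\ell/2}L\le1$ and
$4\kappa e^{-\ell/2}\le\log(50/49)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

In this proof we put
$$\ell=\lceil5000\,\kappa^{1/(k-1)}\rceil,\qquad\eta=4^{-\ell-5},\qquad
N=\ell/\eta .$$
We build the system in finitely many stages and follow a solution $u$ of
(\ref{eq:lin}). During each stage the partition and the masses of its
components are fixed. Hence $h^i_t=0$ and $G_{0,\beta}=1$.

\medskip\noindent\emph{Fast stages.}
A fast stage has length one, generator $f\mapsto\mu^i_t(f)-f$ on each
component, and a large constant intensity $M$. There are two kinds. In
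an \emph{averaging}, the measure is constant. As $M\to\infty$, its
effect is to replace $u$ by its mean on each component. In a
\emph{redistribution}, the conditional measure on one component moves
linearly to a prescribed strictly positive measure. This does not change
$u$ if $u$ is constant on each component.

In a fast stage, (\ref{A}) and (\ref{B}) hold with constants independent
of $M$. Inequality (\ref{C}) holds with constant $1$, and hence also
with $C_t=M$. With this choice, (\ref{eq:kappa}) holds for large $M$,
and the contribution to $L$ tends to zero as $M\to\infty$. Equation
(\ref{eq:lin}) is contractive in the supremum norm. We may therefore
compute as if $M=\infty$, and choose a large finite $M$ at the end.

\medskip\noindent\emph{Absorptions.}
Let $X$ and $P$ be disjoint sets with $\mu(P)=\eta\,\mu(X\cup P)$, on
which $u$ takes constant values $u_X$ and $u_P$. Suppose also that $u$
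is constant on each component outside $X\cup P$. An \emph{absorption of
$P$ by $X$ with depth $j$ and bias $\theta$} is a sequence of stages
such that:
\begin{itemize}
\item $X\cup P$ is a union of at most $j$ components throughout;
\item $\mu$ and $u$ do not change outside $X\cup P$;
\item at the end, $u=(1-\theta\eta)u_X+\theta\eta\,u_P$ on $X\cup P$.
\end{itemize}
We are allowed to prescribe the initial conditional measures on $X$ and
$P$, and to require that both sets have sufficiently many points. We
claim that depth $j$ allows every bias with
$$|\theta-1|\le\delta_j:=\min\Big(\frac{(\ell/2)^j}{3200\,\kappa},\
\frac34\Big),$$
at a contribution to $L$ of at most $N^{j-1}\ell/2$.

\medskip\noindent\emph{Depth one.}
Split $X$ into nonempty sets $E_0,\dots,E_{\ell-1}$, and put $E_\ell=P$.
Let $\pi_t(i)=\mu_t(E_i\,|\,X\cup P)$, and prescribe $\pi_0(i)=4^{-i-5}$
for $i\ge1$. Let $T=\ell/100$ and $|a|\le a_0:=\min(1/(8\kappa),6/T)$.
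For $0\le t\le T$ we set
$$\pi_t(i)\propto\pi_0(i)\exp\big(at\,1_{\{i\ge1\}}\big),$$
and we keep the conditional measures on the sets $E_i$ fixed. Then
$\pi_t(0)\ge1/2$ and $\pi_t(i+1)/\pi_t(i)\le1$.

We take $M_t=1$. From $E_i$ the chain jumps to $E_{i-1}$ at rate $1$, to
$E_i$ at rate $1$, and to $E_{i+1}$ at rate $\pi_t(i+1)/\pi_t(i)$,
whenever these sets exist. The new point is drawn from the conditional
measure on the target set. On the other components we use the generator
of the fast stages. This chain is reversible.

The functions of the level $i$ form an invariant subspace. On its
orthogonal complement, $-\LL_t\ge1$. For a function $g$ of the level,
with increments $d_i=g(i)-g(i-1)$, the Cauchy--Schwarz inequality gives
$$\sum_{i'}\pi_t(i')\big(g(i')-g(0)\big)^2
\le2\sum_{1\le i\le i'}\pi_t(i')\,2^{i'-i}d_i^2
\le4\sum_{i\ge1}\pi_t(i)\,d_i^2 .$$
So (\ref{C}) holds with $C_t=4$. Since $|H_t|\le1/(8\kappa)$, we can
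take $A_t=1/(2\kappa)$ and $B_t=1/(16\kappa^2)$. Thus (\ref{eq:kappa})
holds, and the stage contributes $T/(8\kappa)\le\ell/2$ to $L$.

We finish with an averaging over $X\cup P$. To compute the bias we may
assume $u_X=0$ and $u_P=1$. Then $u_t$ is a function of the level, and
$\theta=z_T/\eta$, where $z_t=\sum_i\pi_t(i)u_t(i)$. We have $z_0=\eta$
and
$$z_t'=a\,\pi_t(0)\,\big(z_t-u_t(0)\big).$$
Here $u_t(0)$ is the probability that the chain with generators
$\LL_{t-\cdot}$, started in $E_0$, is in $E_\ell$ after time $t$. This
requires $\ell$ upward jumps, so
$$0\le u_t(0)\le T^\ell/\ell!\le(e/100)^\ell\le e^{-7}\eta/2 .$$
As long as $z_t\ge e^{-7}\eta$, the derivative of $\log z_t$ thus lies
between $a/4$ and $a$. Since $|a|T\le6$, this is the case on all of
$[0,T]$. By continuity in $a$, every bias in $[e^{-x},e^x]$ occurs,
where $x=a_0T/4=2\delta_1$. The claim for $j=1$ follows, because
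\begin{equation}\label{eq:elem}
e^{-x}\le1-x/2\qquad\text{for }0\le x\le3/2 .
\end{equation}

\medskip\noindent\emph{From depth $j$ to depth $j+1$.}
Start with $Y=P$, and repeat the following $N$ times. Use the two
components $Y$ and $X\setminus Y$, and redistribute their mass so that a
proper subset $P'\subset X\setminus Y$ is ready to be absorbed by $Y$.
Let $Y$ absorb $P'$ with depth $j$ and bias $\theta$, while the rest of
$X$ forms one further component. Then replace $Y$ by $Y\cup P'$.

Each round multiplies $\mu(Y)$ by $(1-\eta)^{-1}$ and $u_Y-u_X$ by
$1-\theta\eta$. There is enough mass for all rounds, since
$\eta(1-\eta)^{-N}\le3^\ell\eta<1$. If depth $j$ requires $n_j$ points
in each set, then $(N+1)n_j$ points suffice here. A final averaging over
$X\cup P$ completes an absorption of depth $j+1$ with bias
$$\theta'=\Big(\frac{1-\theta\eta}{1-\eta}\Big)^N .$$
For $\theta=1-\delta_j$ we get $\theta'\ge1+\ell\delta_j$, and for
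$\theta=1+\delta_j$ we get $\theta'\le e^{-\ell\delta_j}$. Since
$\delta_{j+1}=\min(\ell\delta_j/2,3/4)$, the claim follows by continuity
and (\ref{eq:elem}).

\medskip\noindent\emph{Conclusion.}
By the choice of $\ell$ we have $\delta_{k-1}=3/4$. Let $S$ consist of
two sufficiently large sets $Y$ and $S\setminus Y$, with
$\mu_0(Y)=\frac12(1-\eta)^{nN}$, and let $u_0=1_Y$. As above, let $Y$
absorb $nN$ subsets of its complement, one after the other, with depth
$k-1$ and bias $1/4$. This uses at most $k$ components. For large $M$,
$$\Lambda_{0,\beta}\le L\le n\ell N^{k-1}\le nN^k\le ne^{2k\ell},$$
which gives the asserted bound.

Each absorption multiplies $\mu(u^2)=\mu(Y)u_Y^2$ by
$(1-\eta/4)^2/(1-\eta)\ge1+\eta/2$. At the end, $\mu_\beta(Y)=1/2$ and
$u_\beta=0$ outside $Y$. In the limit $M\to\infty$ we therefore have
$$\var_{\mu_\beta}(u_\beta)=\tfrac12\mu_\beta(u_\beta^2)
\ge\tfrac12(1+\ell/2)^n\mu_0(u_0^2)>2e^n\var_{\mu_0}(u_0).$$
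The strict inequality between the outer terms persists for large finite
$M$. Finally, for $\nu_0\propto(1+\xi u_0)\mu_0$ with $\xi>0$ we have
$$\varepsilon_t=\frac{\xi^2\var_{\mu_t}(u_t)}{(1+\xi\mu_t(u_t))^2}.$$
Hence $\varepsilon_\beta\ge e^n\varepsilon_0$ for all sufficiently small
$\xi$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{BV}
J.~Brody and E.~Verbin, \emph{The coin problem and pseudorandomness for
branching programs}, Proc. 51st IEEE Symposium on Foundations of
Computer Science, 2010, pp.~30--39.

\bibitem{DMDJ}
P.~Del~Moral, A.~Doucet, and A.~Jasra, \emph{Sequential Monte Carlo
samplers}, J. R. Statist. Soc. B \textbf{68} (2006), 411--436.

\bibitem{DSC}
P.~Diaconis and L.~Saloff-Coste, \emph{Logarithmic Sobolev inequalities
for finite Markov chains}, Ann. Appl. Probab. \textbf{6} (1996),
695--750.

\bibitem{EM06}
A.~Eberle and C.~Marinelli, \emph{Convergence of sequential Markov Chain
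Monte Carlo methods: I. Nonlinear flow of probability measures},
arXiv:math/0612074 (2006).

\bibitem{EM10}
A.~Eberle and C.~Marinelli, \emph{$L^p$ estimates for Feynman--Kac
propagators with time-dependent reference measures}, J. Math. Anal.
Appl. \textbf{365} (2010), 120--134.

\bibitem{EM13}
A.~Eberle and C.~Marinelli, \emph{Quantitative approximations of
evolving probability measures and sequential Markov chain Monte Carlo
methods}, Probab. Theory Related Fields \textbf{155} (2013), 665--701.

\bibitem{HIS}
R.~Han, G.~Iyer, and D.~Slep\v{c}ev, \emph{Time-complexity of sampling
from a multimodal distribution using sequential Monte Carlo},
arXiv:2508.02763 (2025).

\bibitem{He}
Y.~He, T.~Jiang, Z.~Lei, S.~Wang, and C.~Zhang, \emph{Understanding
simulated annealing: from weak Poincar\'e inequalities to a discrete
optimal transport framework}, arXiv:2605.05877 (2026).

\bibitem{LSG}
H.~Lee and M.~Santana-Gijzen, \emph{Convergence bounds for sequential
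Monte Carlo on multimodal distributions using soft decomposition},
arXiv:2405.19553 (2024).

\bibitem{LS}
L.~Lov\'asz and M.~Simonovits, \emph{Random walks in a convex body and
an improved volume algorithm}, Random Structures Algorithms \textbf{4}
(1993), 359--412.

\bibitem{MS}
J.~Mathews and S.~C. Schmidler, \emph{Finite sample complexity of
sequential Monte Carlo estimators on multimodal target distributions},
arXiv:2208.06672 (2022).

\bibitem{PJT}
D.~Paulin, A.~Jasra, and A.~Thiery, \emph{Error bounds for sequential
Monte Carlo samplers for multimodal distributions}, Bernoulli
\textbf{25} (2019), 310--340.

\bibitem{Sch}
N.~Schweizer, \emph{Non-asymptotic error bounds for sequential MCMC
methods in multimodal settings}, arXiv:1205.6733 (2012).

\bibitem{St}
J.~Steinberger, \emph{The distinguishability of product distributions by
read-once branching programs}, Proc. 28th IEEE Conference on
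Computational Complexity, 2013, pp.~248--254.

\end{thebibliography}

\end{document}
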